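\documentclass[11pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title[Price Wars Without Punishment]{Price Wars Without Punishment:\\
Turn-Taking by Least Squares Duopolists\\ in the Small-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how a collusive episode ends in the linear duopoly of Cho and Williams,
when each firm regresses its rival's price on its own by discounted least squares.
We start from a history of matched prices, let the size $\sigma$ of price
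experiments vanish with gain $\lambda=\sigma^\gamma$, $\gamma>1$, and assume that a
firm at the cartel price keeps positive sales when its rival best responds. Although
the firms revise prices simultaneously in every period, they leave the cartel by
taking turns. For any fixed number of steps, with probability tending to one, one
firm jumps to its static best response while the other stands still, and then the
roles reverse. The cartel phase and every step last asymptotically the same time,
$\lambda^{-1}\log(1/\sigma)$ periods. If one firm experiments more, it cuts first,
and the firm that cuts first earns more.
\end{abstract}

\maketitle

\section{Introduction}

In August 2024 the United States Department of Justice sued RealPage, alleging that
its rent-setting software let competing landlords pool nonpublic data. When
algorithms share nothing, an authority has less to go on, and it is natural to look
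for punishment. \citet{Harrington} argues that rewards and punishments are what make
high prices collusive. Since \citet{GP}, a spell of high prices that ends in a price
war has been the usual picture of such a scheme at work.

\citet{CW} obtain this picture with no scheme behind it. Two myopic firms each
estimate a linear reaction function for the other, optimize against it, and add
independent noise. From time to time both prices climb together to near the cartel
level. Their analysis, which uses the escape dynamics of \citet{CWS} and
\citet{Williams}, concerns the way up. On the way down their simulations show
something odd: one firm makes a large cut, the other waits, and later undercuts it.
They reproduce the pattern by integrating the mean dynamics numerically, but do not
characterize it. The firms are identical, move simultaneously, and rose together.
Why do they come down one at a time? At which prices do they stop, and how long do
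they wait?

We answer these questions when experimentation is small. Both firms use the reaction
function specification, estimated by discounted least squares, and start from a
history in which their prices have moved together. The standard deviation of the
experiments is of order $\sigma\to0$, and the gain is $\lambda=\sigma^\gamma$ for any
fixed $\gamma>1$. Demand is linear, and a firm at the cartel price still sells
something when its rival best responds. Let $P_0$ be the cartel price and $P_{k+1}$
the static best response to $P_k$. Theorem~\ref{th:main} shows that, for any fixed
number of steps and with probability tending to one, the pair of prices follows
\[
(P_0,P_0)\to(P_1,P_0)\to(P_1,P_2)\to(P_3,P_2)\to\cdots,
\]
up to the labeling of the firms. This is the alternating adjustment process of
\citet{Cournot}, played in prices. The cuts shrink geometrically, but the waits do
not: every pair in the sequence lasts $(1+o(1))\lambda^{-1}\log(1/\sigma)$ periods.
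Outside the brief jumps, the error in prices is of order $\sigma$ up to logarithmic
factors.

Alternating moves are an assumption in Cournot's process and in \citet{MT}. Here
they are a conclusion. A firm whose own price has been steady interprets its rival's
cut as retaliation for a minute cut of its own. Its estimated slope rises by just
enough to cancel its incentive to follow. The same effect makes it ignore a
deviation imposed on its rival during the cartel phase
(Proposition~\ref{pr:test}). So the observed path looks like defection followed by
retaliation, while a forced deviation of the kind used by \citet{Calvano} meets
almost no response.

The closest recent work studies sellers who fit a misspecified demand curve by
least squares. \citet{Cooper} construct histories at which prices freeze at a
continuum of levels. \citet{BFW} derive a differential equation for price means and
covariances, the state variables we also use, and give conditions for
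supra-competitive limits. \citet{WZ} obtain path-dependent limits under decaying
exploration and Nash prices under persistent exploration. They also show that a
seller whose price variance dominates has sublinear regret, an effect that reappears
within each of our steps. \citet{LW} relate limit prices to correlation in
experiments. These results characterize where prices settle. We study how a
collusive position breaks down as old data are forgotten.

Three other strands are related. \citet{JS} investigate cartel breakdown and the
lengths of cooperative and price war phases in a quantity-setting model of escapes.
\citet{XZ} discuss alternating undercuts by Q-learners on a price grid and prove
that only the Nash state is stochastically stable. In control theory, sudden
movements after a long loss of excitation are known as bursting \citep{Anderson}. To
our knowledge, none of this work derives Cournot's sequence or its timing from
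simultaneous least squares learning.

We work directly with the stochastic recursion. The usual approximation by mean
dynamics would not suffice: from a symmetric state with equal experimentation, the
mean dynamics never leave the diagonal. Sections~\ref{s:model} and \ref{s:alg} set
out the market and the algorithm. Section~\ref{s:ill} gives an example and explains
the mechanism. Section~\ref{s:an} states the results, and Section~\ref{s:con}
concludes. The proofs are in the appendices.

\section{Baseline Model}\label{s:model}

\subsection{Basic Setup}
Firm $i\in\{1,2\}$ has zero costs and faces demand $A-Bp_i+Cp_j$, where $j\ne i$,
$A>0$ and $B>C>0$. Put $a=A/(2B)$ and $\rho=C/(2B)\in(0,\frac12)$. The static best
response, the Nash price and the cartel price are
\[
\BR(p)=a+\rho p,\qquad p^N=\frac a{1-\rho},\qquad p^C=\frac a{1-2\rho}.
\]

\subsection{Successive Best Responses}
Define
\[
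P_k=p^N+\rho^k(p^C-p^N)\quad(k\ge0),\qquad
\bar\beta_k=\frac{P_{k-1}-P_{k+1}}{\rho P_{k-1}}\quad(k\ge1),
\]
and set $P_{-1}=p^C$. Then $P_{k+1}=\BR(P_k)$ for $k\ge0$. Since
$p^C-p^N=\rho p^C/(1-\rho)$, we have $P_0-P_1=\rho p^C$ and
$1+\rho=\bar\beta_1>\bar\beta_2>\cdots>0$.

\begin{assumption}\label{as:sales}
$C/B<\sqrt3-1$. Equivalently, $2\rho(1+\rho)<1$.
\end{assumption}

A firm charging $P_0$ against $P_1$ sells $Bp^C(1-2\rho(1+\rho))$, so the assumption
says that these sales are positive. The same threshold is familiar from repeated
games with differentiated products \citep{Deneckere}. It holds in the calibration of
\citet{CW}, where $C/B=0.7$.

\section{Dynamics of the Algorithm}\label{s:alg}

\subsection{Layout}
The state at date $t$ is $s_t=(m_1,m_2,v_1,v_2,w)_t$. It consists of the discounted
means, variances and covariance of past prices. We omit the date when possible, write
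$x'$ for next period's value of $x$, and put $\Delta x=x'-x$. With
$\delta_i=p_i-m_i$,
\begin{equation}\label{eq:state}
m_i'=m_i+\lambda\delta_i,\qquad
v_i'=(1-\lambda)(v_i+\lambda\delta_i^2),\qquad
w'=(1-\lambda)(w+\lambda\delta_1\delta_2).
\end{equation}
Firm $i$'s least squares reaction function is $p_j=m_j+\beta_i(p_i-m_i)$, with slope
$\beta_i=w/v_i$. Its perceived profit is strictly concave when
$\nu_i=1-2\rho\beta_i$ is positive. It then posts the maximizer plus an experiment:
\begin{equation}\label{eq:price}
p_i=b_i+\epsilon_i,\qquad b_i=\frac{a+\rho(m_j-\beta_im_i)}{\nu_i}.
\end{equation}
If $\nu_i\le0$ we set $b_i=m_i$; this convention plays no role in the results.

This is the specification $(\mathcal M^1,\mathcal M^1)$ of \citet{CW} with a constant
gain. They write the recursion with the lagged moment matrix, whereas we use the
exact least squares coefficients. The two versions have the same mean dynamics, and
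our results concern the exact one.

\begin{assumption}\label{as:noise}
The $\epsilon_{i,t}$ are independent normal variables with mean zero and standard
deviation $\sigma_i=\chi_i\sigma$, and $\lambda=\sigma^\gamma$. The numbers
$\chi_1,\chi_2>0$ and $\gamma>1$ are fixed, and $\sigma\to0$.
\end{assumption}

\subsection{The Collusive State}
We start after a period in which the two prices have moved together.

\begin{assumption}\label{as:init}
For a fixed $K_0$, the initial state satisfies
\[
1/K_0\le m_1\le p^C,\qquad 1/K_0\le v_1\le K_0,\qquad
(m_1-m_2)^2+v_1+v_2-2w\le K_0\sigma^2.
\]
\end{assumption}

The last expression is the historical mean of $(p_1-p_2)^2$. An example is a history
with fixed positive weights on $(p^N,p^N)$ and $(p^C,p^C)$, as after a joint jump
from Nash to cartel prices. It gives both firms intercept $0$ and slope $1$, the
collusive self-confirming beliefs of \citet{CW}. We take such a state as given and do
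not study how it is reached.

\subsection{An Exact Recursion}
Let
\[
d_i=b_i-m_i,\qquad g_i=m_i-\BR(m_j),\qquad \phi_i=\rho\beta_im_i-g_i.
\]
Thus $d_i$ is the intended departure from the firm's average price, and $g_i$ is the
excess of that average over the static best response. If $\nu_i>0$, then
\begin{equation}\label{eq:phi}
\delta_i=d_i+\epsilon_i,\qquad d_i=\frac{\phi_i}{\nu_i},\qquad
\beta_i=\frac{g_i+\phi_i}{\rho m_i}=\frac{g_i+d_i}{\rho(m_i+2d_i)}.
\end{equation}
The first formula for $\beta_i$ holds whatever the sign of $\nu_i$. Let
$e_i=\delta_j-\beta_i\delta_i$ be the forecast error. By \eqref{eq:state},
$\Delta\beta_i=\lambda\delta_ie_i/(v_i+\lambda\delta_i^2)$ and
$\Delta\phi_i=\rho m_i'\Delta\beta_i+\lambda(\rho\beta_i\delta_i-\delta_i+\rho\delta_j)$.
Substituting $\delta_j=e_i+\beta_i\delta_i$ gives
\begin{equation}\label{eq:rec}
\Delta\phi_i=\lambda(\rho e_i\Gamma_i-\nu_i\delta_i),\qquad
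\Gamma_i=\frac{v_i+m_i\delta_i+2\lambda\delta_i^2}{v_i+\lambda\delta_i^2}.
\end{equation}

\section{Illustration and Motivation}\label{s:ill}

\subsection{An Example}
Table~\ref{tab} shows the limiting path for the demand parameters of \citet{CW}. Each
row lasts equally long. While it is first being undercut, the waiting firm's slope
\emph{rises} from $1$ to $1.35$. This is consistent with the non-monotone slopes that
they report.

\begin{table}[ht]
\begin{tabular}{cccc}
\toprule
Step $k$ & First mover's price & Second mover's price & Waiting firm's slope $\bar\beta_k$\\
\midrule
0 & 1.667 & 1.667 & \\
1 & 1.083 & 1.667 & 1.35\\
2 & 1.083 & 0.879 & 0.73\\
3 & 0.808 & 0.879 & 0.31\\
4 & 0.808 & 0.783 & 0.12\\
\bottomrule
\end{tabular}
\medskip
\caption{The limiting path for $A=B=1$ and $C=0.7$. The Nash price is $0.769$.}
\label{tab}
\end{table}

\subsection{Discussion of the Mechanism}
This discussion is informal. Suppose that firm $i$ has just cut its price and that
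firm $j$'s price has been steady, so $v_j$ is tiny. By \eqref{eq:rec}, firm $j$'s
error is multiplied by $\Gamma_j\approx1+m_j\delta_j/v_j$. This factor vanishes when
firm $j$ prices slightly below its own average, at $\delta_j=-v_j/m_j$. Because $e_j$
is negative, that position is strongly attracting. Were firm $j$ to cut a little more,
it would attribute its rival's low price to that cut, estimate a steeper slope, and
pull back. Its price therefore freezes.

The two regressions share a covariance:
\begin{equation}\label{eq:share}
\beta_iv_i=w=\beta_jv_j.
\end{equation}
The cut makes $v_i$ much larger than $v_j$. So $\beta_i$ is almost zero, and firm $i$
plays its static best response.

The same identity sets the clock. At $\tau/\lambda$ periods after the cut, $v_i$ is of
order $e^{-\tau}$, and by \eqref{eq:phi} $\beta_i$ is at most of that order. Hence $w$
is at most of order $e^{-2\tau}$. Experimentation keeps $v_j$ above a multiple of
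$\sigma^2$. Firm $j$'s slope must therefore collapse when $e^{-\tau}$ reaches
$\sigma$, whatever the size of the original cut. By then it is firm $i$ whose price
has been steady, and the roles reverse.

\section{Analysis}\label{s:an}

Assumptions~\ref{as:noise} and \ref{as:init} hold from now on. Fix a number of steps
$n$, and choose the unit of prices so that $p^N=1$, which only changes the constants
in these assumptions. Put
\[
L=\log(1/\sigma),\qquad \theta_t=(1-\lambda)^t.
\]
The letters $c$ and $K$ denote positive constants that depend only on the fixed
parameters and may change from line to line. We write $\tO(x)$ for a quantity bounded
in absolute value by $L^Kx$, and $x\asymp y$ for $cy\le x\le Ky$. ``With high
probability'' means with probability tending to one as $\sigma\to0$, uniformly over
initial states.

\subsection{The Waiting Firm}
The first lemma is deterministic. It assumes nothing about how the rival chooses its
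price.

\begin{lemma}\label{lm:freeze}
Fix $c_0>0$, let $\sigma$ be small, and let $\sigma L^2\le h\le1/L$. Suppose that at
some date $|\epsilon_j|\le\sigma L$, $0.9\le m_j\le1/c_0$, $c_0\le\nu_j\le1.1$, and
$Lh\le-\delta_i\le v_j/(\lambda L)$. If
\begin{equation}\label{eq:frozen}
|\phi_j|\le3h\quad\text{and}\quad v_j\le2h
\end{equation}
at that date, then \eqref{eq:frozen} also holds at the next date.
\end{lemma}

\subsection{From One Cut to the Next}
We next describe the state just before a cut.

\begin{definition}
Let $h_k=\sigma L^{9+5k}$. A state is \emph{ready for step $k$ with mover $i$} if
$\nu_1,\nu_2>0$ and
\begin{gather*}
m_i=P_{k-2}+\tO(\sigma),\qquad -2L^2h_k\le d_i\le-L^2h_k,\qquad v_i\le h_k,\\
m_j=P_{k-1}+\tO(\sigma),\qquad |d_j|\le h_k,\qquad \sigma L^{-K}\le v_j\le h_k.
\end{gather*}
\end{definition}

\begin{lemma}\label{lm:first}
There is a stopping time $T_1$ such that, with high probability,
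$\lambda T_1=L+O(\log L)$, both prices are $p^C+\tO(\sigma)$ through date $T_1$, and
the state at $T_1$ is ready for step $1$. If $\chi_1>\chi_2$, then with high
probability the mover is firm $1$.
\end{lemma}

The main difficulty is to break the symmetry between identical firms. The problem
resembles the noisy passage through a bifurcation studied by \citet{BG}. We handle it
by showing that the updating map expands volume, so that very few states can remain
near the cartel.

\begin{lemma}\label{lm:step}
Let Assumption~\ref{as:sales} hold and $k\le n$. Suppose that the state at a stopping
time $T\le(n+\frac12)L/\lambda$ is ready for step $k$ with mover $i$. There is a
stopping time $T^+$ such that, with high probability:
\begin{enumerate}
\item[(a)] $\lambda(T^+-T)=L+O(\log L)$;
\item[(b)] $p_j=P_{k-1}+\tO(\sigma)$ and $|p_i|\le K$ on $[T,T^+]$, and
$p_i=P_k+\tO(\sigma)$ on $[T+K/(\lambda L),T^+]$;
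\item[(c)] at $T^+$ we have $\beta_i=\tO(\sigma)$ and $\beta_j=\bar\beta_k+\tO(\sigma)$,
and the state is ready for step $k+1$ with mover $j$.
\end{enumerate}
\end{lemma}

\subsection{The Price War}
Applying Lemma~\ref{lm:first} once and Lemma~\ref{lm:step} $n$ times proves the main
result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:sales}, \ref{as:noise} and \ref{as:init} hold, and fix $n$.
There is a constant $K$ such that, with high probability, there are a firm $I$ and
dates $T_1<\dots<T_{n+1}$ with the following properties.
\begin{enumerate}
\item[(i)] $|\lambda T_k-kL|\le K\log L$ for $k\le n+1$.
\item[(ii)] Both prices are within $\sigma L^K$ of $p^C$ through date $T_1$, and are
bounded by $K$ in absolute value through date $T_{n+1}$.
\item[(iii)] For $k\le n$, let $i=I$ if $k$ is odd and $i\ne I$ if $k$ is even. Then
\begin{align*}
|p_{i,t}-P_k|&\le\sigma L^K&&\text{for }T_k+K/(\lambda L)\le t\le T_{k+1},\\
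|p_{j,t}-P_{k-1}|&\le\sigma L^K&&\text{for }T_k\le t\le T_{k+1}.
\end{align*}
At $T_{k+1}$, the slopes $\beta_i$ and $\beta_j$ are within $\sigma L^K$ of $0$ and
$\bar\beta_k$.
\item[(iv)] If $\chi_1>\chi_2$, then $I=1$.
\end{enumerate}
\end{theorem}

If $\chi_1=\chi_2$ and the initial state is symmetric, it follows by symmetry that
each firm moves first with probability tending to $\frac12$. The theorem is
asymptotic, and we have not tried to make the powers of $L$ small.

\subsection{Implications for Collusion}
The theorem determines the overcharge and shows which firm gains from the war. Let
$\Pi_{i,t}$ denote realized profit.

\begin{corollary}\label{co:profit}
On the event in Theorem~\ref{th:main}, with $J$ the firm other than $I$,
\begin{align*}
\frac\lambda L\sum_{t<T_{n+1}}\Big(\frac{p_{1,t}+p_{2,t}}2-p^N\Big)
&=(p^C-p^N)\Big[1+\frac{(1+\rho)(1-\rho^n)}{2(1-\rho)}\Big]+o(1),\\
\frac\lambda L\sum_{t<T_{n+1}}(\Pi_{I,t}-\Pi_{J,t})
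&=\sum_{k=1}^n(-1)^{k-1}(P_{k-1}-P_k)\big(B(P_{k-1}+P_k)-A\big)+o(1).
\end{align*}
The alternating sum is positive for every $n\ge1$.
\end{corollary}

The two terms in the first bracket come from the cartel phase and from the war. For
the parameters of Table~\ref{tab}, the second tends to about $1.04$ as $n$ grows.
Thus roughly half of the overcharge is paid after the cartel has visibly broken down.

Now suppose an auditor overrides one algorithm during the cartel phase.

\begin{proposition}\label{pr:test}
Let Assumptions~\ref{as:sales}, \ref{as:noise} and \ref{as:init} hold. Fix $0<y<x<1$
and $p^D\in[P_1,p^C)$. Suppose that firm $1$ is made to post $p^D$ for
$\lfloor yL/\lambda\rfloor$ periods, starting at date $\lfloor xL/\lambda\rfloor$.
With high probability, $p_2=p^C+\tO(\sigma^x)$ throughout the deviation.
\end{proposition}

The deviation lasts many times longer than the firms' memory of $1/\lambda$ periods.
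Yet firm $2$ neither punishes it nor best responds to it.

Finally, without Assumption~\ref{as:sales} the first cut drives the waiting firm to
the edge of the region where \eqref{eq:price} is defined.

\begin{proposition}\label{pr:edge}
Let Assumptions~\ref{as:noise} and \ref{as:init} hold and $C/B\ge\sqrt3-1$. For each
$c_0>0$ there is a $K$ such that, with high probability, the firm $j$ that is not the
mover at $T_1$ has $\nu_j\le c_0$ at some date in $[T_1,T_1+K/\lambda]$.
\end{proposition}

\section{Conclusion}\label{s:con}

With small experiments and a still smaller gain, and provided the undercut firm keeps
positive sales, least squares duopolists leave the cartel along Cournot's sequence of
alternating best responses. To leading order, demand determines the prices, while the
gain and the size of the experiments determine the dates. A slow exchange of
undercuts after a period of high prices therefore need not reflect punishment or
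staggered decision making. Our results do not cover gains of order $\sigma$ or larger,
endogenous weights on specifications, or the final approach to the Nash price, where
the cuts become as small as a power of $\sigma$.

\appendix

\section{Preliminaries}

\subsection{Three Basic Facts}
All dates considered are at most $\bar t=(n+2)L/\lambda$, which is polynomial in
$1/\sigma$. With high probability $|\epsilon_{i,t}|\le\sigma L$ at all such dates, and
\emph{we condition on this event from now on}. The shocks remain independent and
symmetric, with densities at most $K/\sigma$. We keep the notation $\sigma_i^2$ for
their variances, which are now $(1+o(1))\chi_i^2\sigma^2$. The \emph{drift} of a
process is the conditional mean of its increment given the past.

First, if a martingale $M$ has increments bounded by a deterministic number $z$, then
the Azuma--Hoeffding inequality and a union bound give, with high probability,
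\begin{equation}\label{eq:azuma}
|M_t-M_r|\le zL\sqrt{t-r}\qquad\text{for all }r<t\le\bar t.
\end{equation}

Second, iterating \eqref{eq:state} gives
\begin{equation}\label{eq:sums}
\frac{v_{i,t}}{\theta_t}=v_{i,0}+\sum_{r<t}\frac{\lambda\delta_{i,r}^2}{\theta_r},
\qquad
\frac{w_t}{\theta_t}=w_0+\sum_{r<t}\frac{\lambda\delta_{1,r}\delta_{2,r}}{\theta_r},
\end{equation}
where $\sum_{r<t}\lambda\theta_t/\theta_r\le1$. Likewise $m_{i,t}$ is an average of
$m_{i,0}$, with weight $\theta_t$, and of the later prices.

Third, with high probability
\begin{equation}\label{eq:floor}
v_{i,t}\ge c\sigma^2\qquad\text{for all }t\le\bar t.
\end{equation}
Indeed, given the past, $|\delta_{i,t}|\ge\sigma_i$ has probability at least
$\Pr(\epsilon_{i,t}\ge\sigma_i)>0.15$. By \eqref{eq:azuma} it occurs on at least a
tenth of any $\lceil1/\lambda\rceil$ consecutive dates. Now use \eqref{eq:sums}. For
$t<\lceil1/\lambda\rceil$ the initial variance suffices.

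\subsection{Proof of Lemma~\ref{lm:freeze}}
We have $|\delta_j|\le Kh$ and $|\beta_j|\le K$, so $e_j=(1+O(1/L))\delta_i$. Since
$\lambda\le v_j/(L^2h)$, also $\lambda\delta_j^2=o(v_j)$. Therefore
$\xi=-\lambda\rho e_j/(v_j+\lambda\delta_j^2)$ satisfies $c\lambda L\le\xi\le K/L$. In
particular $\lambda\nu_j\delta_j=\xi\,o(h)$. Since $\epsilon_j=o(h)$, equation
\eqref{eq:rec} becomes
\[
\phi_j'=\phi_j-\xi\Big(v_j+\frac{m_j\phi_j}{\nu_j}+o(h)\Big)
=(1-\hat\xi)\phi_j-\hat\xi\Big(\frac{\nu_jv_j}{m_j}+o(h)\Big),
\]
with $\hat\xi=\xi m_j/\nu_j\in(0,1)$. As $\nu_jv_j/m_j\le2.5h$, we get
$|\phi_j'|\le3h$. Finally $v_j'\le(1-\lambda)(2h+K\lambda h^2)\le2h$. \qed

\section{The Cartel Phase: Proof of Lemma~\ref{lm:first}}

Let $t_0<t_1<t_2$ be the last dates at which $\theta_t$ is at least $\sigma L^{13}$,
$\sigma L^5$ and $\sigma L^{-2}$, respectively. Each equals $(L+O(\log L))/\lambda$.

\subsection{The Plateau}
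We show that for $t\le t_1$,
\begin{equation}\label{eq:plateau}
b_i=p^C+O(\sigma L^2),\quad \beta_i=1+O(\sigma L^2),\quad
d_i=(p^C-m_{1,0})\theta_t+O(\sigma L^2),\quad v_i\asymp\theta_t.
\end{equation}
Put $u=m_1-m_2$, $\zeta=\delta_1-\delta_2$, $W=v_1+v_2-2w$, $Z=\phi_1-\phi_2$ and
$D=\max_i|1-\beta_i|$. Then $u'=u+\lambda\zeta$ and $W'=(1-\lambda)(W+\lambda\zeta^2)$.
The definitions give
\begin{gather}
\nu_i(b_i-p^C)=\rho(m_j-m_i)-\rho(2p^C-m_i)(1-\beta_i),\label{eq:id1}\\
(1-\beta_1)v_1+(1-\beta_2)v_2=W,\qquad
\rho m_1(\beta_1-\beta_2)=Z+(1+\rho-\rho\beta_2)u.\label{eq:id2}
\end{gather}
Since $W$ is the variance of $p_1-p_2$, the Cauchy--Schwarz inequality gives
$|1-\beta_i|\le\sqrt{W/v_i}$ and $|\sqrt{v_1}-\sqrt{v_2}|\le\sqrt W$. So
$v_{2,0}\asymp1$, and $D_0$, $u_0$ and $Z_0$ are $O(\sigma)$.

Let $t\le t_1$, and suppose inductively that $D_r,|u_r|\le\sigma L^3$ for $r<t$. By
\eqref{eq:id1} and \eqref{eq:sums}, for $r<t$,
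\[
p_{i,r}=p^C+O(\sigma L^3),\qquad
\delta_{i,r}=(p^C-m_{1,0}+o(1))\theta_r,\qquad \zeta_r=O(\sigma L^3).
\]
For $r\le t$ we then have $m_{i,r}\asymp1$, $v_{i,r}\asymp\theta_r$ and
$W_r/v_{i,r}\le K\sigma^2L^6/\theta_r\le K\sigma L$. In particular $D_r=o(1)$, and
\eqref{eq:id2} yields
\begin{equation}\label{eq:D}
D_r\le K(|Z_r|+|u_r|+\sigma L)\qquad(r\le t).
\end{equation}
Because $m_{1,0}\le p^C$, we have $0\le\Gamma_{i,r}\le K$ for $r<t$. Also
$e_1=-\zeta+(1-\beta_1)\delta_1$ and $e_2=\zeta+(1-\beta_2)\delta_2$. Equations
\eqref{eq:rec} and \eqref{eq:phi} therefore give, for $r<t$,
\[
\Delta Z=-\lambda(\rho\Gamma_1+\rho\Gamma_2+1-2\rho)\zeta+O(\lambda\theta_rD_r),
\qquad \zeta=\frac Z{1-2\rho}+O(\sigma L+\theta_rD_r).
\]
So, up to $O(\lambda\theta_rD_r)$, $Z'$ is a convex combination of $Z$ and a term that
is $O(\sigma L)$. Put $E_r=\sigma L+\sum_{q<r}\lambda\theta_qD_q$. For $r\le t$ we
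obtain $|Z_r|\le KE_r$, then $|u_r|\le K(1+\lambda r)E_r$, and then
$D_r\le K(1+\lambda r)E_r$ by \eqref{eq:D}. Thus
\[
E_{r+1}\le\big(1+K\lambda\theta_r(1+\lambda r)\big)E_r.
\]
Since $\sum_r\lambda\theta_r(1+\lambda r)\le2$, we have $E_t\le K\sigma L$. Hence
$D_t,|u_t|\le K\sigma L^2$, which closes the induction. Inserting these bounds in
\eqref{eq:id1} gives \eqref{eq:plateau}.

\subsection{Any Departure Is a Cut by One Firm}
Let $h=h_1=\sigma L^{14}$, and let $T_1$ be the first date $t\ge t_0$ with
$\max_i|d_i|\ge L^2h$. By \eqref{eq:plateau}, $T_1>t_1$. For
$t_0\le t<\min(T_1,t_2)$, equations \eqref{eq:state}, \eqref{eq:phi},
\eqref{eq:sums} and \eqref{eq:share} give in turn
\[
m_i=p^C+\tO(\sigma),\qquad \beta_i=1+\tO(\sigma),\qquad v_i\asymp\theta_t,\qquad
v_2=(1+\tO(\sigma))v_1.
\]
Consequently \eqref{eq:rec} reads
\[
\Delta\phi_i=\lambda\big[\rho(\delta_j-\delta_i)(1+p^C\delta_i/v_1)
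-(1-2\rho)\delta_i+\tO(\sigma^2)\big].
\]
These increments are $\tO(\lambda\sigma)$. So $\nu_i$ stays near $1-2\rho$, the
estimates extend to the date $\min(T_1,t_2)$, and $|d_i|\le2L^2h$ there.

Let $Y_i$ be $-\phi_i/(1-2\rho)$ minus its martingale part accumulated since $t_0$. By
\eqref{eq:azuma}, that part is $\tO(\sigma\sqrt\lambda)$ with high probability. The
conditional mean of $(\delta_j-\delta_i)\delta_i$ is $(d_j-d_i)d_i-\sigma_i^2$. With
$\kappa=\rho/(1-2\rho)$, and using $\gamma>1$, we obtain $Y_i=-d_i+O(\sigma^{3/2})$ and
\begin{equation}\label{eq:Y}
\Delta Y_i=\lambda\Big[-Y_i+\kappa(Y_j-Y_i)\Big(1-\frac{p^CY_i}{v_1}\Big)
+\frac{\kappa p^C\sigma_i^2}{v_1}+O(\sigma^{3/2})\Big].
\end{equation}
The sum $S=Y_1+Y_2$ satisfies
\[
\Delta S=\lambda\Big[-S+\kappa p^C\frac{(Y_1-Y_2)^2+\sigma_1^2+\sigma_2^2}{v_1}
+O(\sigma^{3/2})\Big]\ge\lambda\Big[-S+\frac{c\sigma^2}{\theta_t}\Big].
\]
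Since $|Y_{i,t_0}|\le K\theta_{t_0}$, it follows that
\begin{equation}\label{eq:S}
S_t\ge-K\theta_t,\qquad\text{and}\qquad
S_t\ge c\sigma^2/\theta_t-K\theta_t\quad\text{if }t\ge t_0+1/\lambda.
\end{equation}

Let $K_1$ be a large constant. If $Y_i\le-K_1\theta_{t_0}$, then $Y_j\ge0$ by
\eqref{eq:S}, and \eqref{eq:Y} gives $\Delta Y_i>0$. If instead
$K_1\theta_{t_0}\le Y_i\le Y_j$, then the second term in \eqref{eq:Y} is nonpositive
and the first dominates the rest, so $\Delta Y_i<0$. The increments are
$\tO(\lambda\sigma)$, and hence
\[
|\min(Y_1,Y_2)|\le K\theta_{t_0}=o(h).
\]
If $T_1\le t_2$, then at $T_1$ one firm has $d_i\le-L^2h$ and the other has
$|d_j|\le h$. Both variances lie between $c\sigma L^{-2}$ and $K\sigma L^{13}$. So the
state is ready for step $1$.

\subsection{Who Cuts First}
Suppose that $\chi_1>\chi_2$, and put $V=Y_1-Y_2$. By \eqref{eq:Y},
\[
V'\ge(1-\lambda a_t)V+c\lambda\sigma^2/\theta_t,\qquad
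a_t=1+2\kappa-\kappa p^CS/v_1=\tO(1).
\]
Once $V$ is nonnegative it therefore stays positive. For $t\le t_1$,
\eqref{eq:plateau} gives $S\le K\sigma L^2$, so $a_t\ge1$. It also gives
$|V_{t_0}|\le K\sigma L^2$. If $V$ were negative throughout $[t_0,t_1]$, we would have
\[
V_{t_1}\ge-K\sigma L^2\,\theta_{t_1}/\theta_{t_0}+c\sigma^2/\theta_{t_1}
\ge-K\sigma L^{-6}+c\sigma L^{-5}>0,
\]
a contradiction. So if $T_1\le t_2$, then $V_{T_1}>0$ and the mover is firm $1$.

\subsection{A Departure Must Occur}
It remains to show that $T_1\le t_2$ with high probability, for any $\chi_1,\chi_2$.
Put $t_*=t_2-\lceil1/\lambda\rceil$. If $T_1>t_2$ and \eqref{eq:Y} holds, then by
\eqref{eq:S} the state lies, throughout $[t_*,t_2]$, in the bounded deterministic set
$U\subset\mathbb R^5$ defined by
\[
|m_i-p^C|,\ |\beta_i-1|\le\sigma^{1/2},\quad |d_i|\le L^2h,\quad
c\sigma L^{-2}\le v_i\le K\sigma L^{-2},\quad d_1+d_2\le-c\sigma L^2.
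\]

\emph{The updating map expands volume.} Fix shocks with $|\epsilon_i|\le\sigma L$. The
map \eqref{eq:state} is $\Phi(s)=\Lambda\big(s+\lambda\Psi(d(s)+\epsilon)\big)$, where
$\Psi(\delta)=(\delta_1,\delta_2,\delta_1^2,\delta_2^2,\delta_1\delta_2)$ and $\Lambda$
multiplies the last three coordinates by $1-\lambda$. Its Jacobian determinant is
$(1-\lambda)^3\det(\mathrm{Id}+\lambda N)$, where
$N=(\partial d/\partial s)(\partial\Psi/\partial\delta)$ is a $2\times2$ matrix. We
have $\partial d_i/\partial\beta_i=\rho(m_i+2d_i)/\nu_i=\kappa p^C+O(\sigma^{1/2})$ on
$U$, and therefore
\[
N_{ii}=\kappa p^C\frac{\delta_j-2\delta_i}{v_1}+O(1),\qquad
N_{ij}=\kappa p^C\frac{\delta_i}{v_1}+O(1).
\]
So $N=\tO(1)$ and
$\operatorname{tr}N=-\kappa p^C(\delta_1+\delta_2)/v_1+O(1)\ge cL^4$. The Jacobian
determinant is thus at least $1+c\lambda L^4$ on $U$.

The map is also injective on $U$. If $\Phi(s)=\Phi(\hat s)$, then
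$s-\hat s=-\lambda(\Psi(\delta)-\Psi(\hat\delta))$. The means and the slopes of the two
states then differ by $\tO(\lambda)|\delta-\hat\delta|$, and so does $d$. But
$d(s)-d(\hat s)=\delta-\hat\delta$, so $\delta=\hat\delta$ and $s=\hat s$.

Now condition on the shocks from date $t_*$ onward. Let $F$ be the set of states at
$t_*$ whose paths stay in $U$ through $t_2$. The composite map sends $F$ injectively
into $U$, with Jacobian determinant at least $e^{cL^4}$. So the volume of $F$ is at
most $Ke^{-cL^4}$.

\emph{The state is unlikely to lie in $F$.} Condition also on the history before date
$t_*-3$, and let $m$ and $\Sigma$ be the mean vector and covariance matrix at that
date. The next three price vectors have joint density at most $K\sigma^{-6}$, and they
are bounded by $K$ if $T_1>t_2$. They receive weights $\lambda(1-\lambda)^2$,
$\lambda(1-\lambda)$ and $\lambda$, with sum $\omega\asymp\lambda$. Let $\bar p$ and
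$\hat\Sigma$ be their weighted mean and covariance matrix. Then
\[
m_{t_*}=(1-\omega)m+\omega\bar p,\qquad
\Sigma_{t_*}=(1-\omega)\Sigma+\omega\hat\Sigma
+\omega(1-\omega)(\bar p-m)(\bar p-m)^\top.
\]
This is an injective function of $(\bar p,\hat\Sigma)$ with Jacobian determinant
$\omega^5$.

Multiply the three price vectors by the square roots of their normalized weights. An
orthogonal transformation then turns them into $(\bar p,Q)$, where $Q$ is a $2\times2$
matrix with $QQ^\top=\hat\Sigma$. The image of Lebesgue measure under
$Q\mapsto QQ^\top$ has density proportional to $(\det\hat\Sigma)^{-1/2}$, the usual
Wishart factor. Its $3/2$ power is integrable on bounded sets of positive definite
matrices, as one sees in eigenvalue coordinates. By H\"older's inequality, the
conditional probability that the three price vectors are bounded by $K$ and
$s_{t_*}\in F$ is at most
\[
K\sigma^{-6}\big(\lambda^{-5}e^{-cL^4}\big)^{1/3}\to0.
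\]
This completes the proof. \qed

\section{One Step of the War: Proof of Lemma~\ref{lm:step}}\label{app:step}

Relabel $T$ as date $0$. Put $h=h_k$ and $\ell=P_{k-2}-P_k>0$. By \eqref{eq:phi},
$\beta_{i,0}$ equals $1+o(1)$ if $k=1$ and $\bar\beta_{k-1}+o(1)$ otherwise. Hence
$\beta_{i,0}\ge c$ and $\nu_{i,0}\ge c$. Let $t_B$ be the last date with
$\theta_t\ge L^4h$.

The next two subsections form a single induction on $t\le t_B$. Its hypothesis is that
\eqref{eq:frozen} holds through date $t$, and that
\begin{equation}\label{eq:need}
P_k-o(1)\le m_{i,r}\le P_{k-2}+o(1)\quad(r\le t),\qquad
Lh\le-\delta_{i,r}\le K\theta_r\quad(r<t).
\end{equation}
As long as $m_j=P_{k-1}+o(1)$, this hypothesis and \eqref{eq:phi} give
$-o(1)\le\beta_j\le\bar\beta_k+o(1)$. Then $c\le\nu_j\le1.1$ by
Assumption~\ref{as:sales}. It follows that, through date $t$,
\begin{equation}\label{eq:wait}
|\delta_j|\le Kh,\qquad m_j=m_{j,0}+O(Lh),\qquad
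\sigma L^{-K}\theta_r\le v_{j,r}\le h\theta_r+Kh^2\le2h\theta_r.
\end{equation}
Since $\gamma>1$, we have $K\theta_t\le v_{j,t}/(\lambda L)$. So
Lemma~\ref{lm:freeze} extends \eqref{eq:frozen} by one date whenever \eqref{eq:need}
extends by one date. Only the latter remains to be checked.

\subsection{The Jump}\label{ss:jump}
Let $\mu_t=m_{i,0}-m_{i,t}$, and let $t_A$ be the first date with $\mu_t\ge L^{-2}$ or
$t\ge1/\lambda$. Put $c_1=\nu_{i,0}/3$. Let $t<t_A$, and add to the induction
hypothesis that $\delta_{i,r}\le-c_1L^2h$ for $r<t$. Then
$|\delta_{j,r}|\le K|\delta_{i,r}|/L^2$. By \eqref{eq:sums},
\[
\beta_{i,t}=\frac{\beta_{i,0}v_{i,0}+O(G_t/L^2)}{v_{i,0}+G_t},\qquad
G_t=\sum_{r<t}\frac{\lambda\delta_{i,r}^2}{\theta_r}\ge c_1L^2h\mu_t.
\]
As $v_{i,0}\le h$ and $L^2\mu_t\le1$, this gives
$-K/L^2\le\beta_{i,t}\le\beta_{i,0}-cL^2\mu_t$. In particular
$\nu_{i,0}\le\nu_{i,t}\le2$. Both means have moved by $O(\mu_t)$, so
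\[
\phi_{i,t}=\phi_{i,0}+\rho m_{i,0}(\beta_{i,t}-\beta_{i,0})+O(\mu_t)
\le-3c_1L^2h-cL^2\mu_t.
\]
Hence $-K\le\delta_{i,t}\le-c_1L^2h-cL^2\mu_t$. This extends the added hypothesis, and
also \eqref{eq:need} because $\theta_t\ge c$.

It also shows that $h+\mu_t$ grows by a factor of at least $1+c\lambda L^2$ per period.
So $\lambda t_A\le K/L$ and $L^{-2}\le\mu_{t_A}\le L^{-2}+K\lambda$. By Cauchy--Schwarz,
$G_{t_A}\ge\mu_{t_A}^2/(\lambda t_A)\ge cL^{-3}$. Therefore
$v_{i,t}\ge cL^{-3}\theta_t$ for all $t\ge t_A$.

\subsection{The Wait}\label{ss:wait}
Let $t_A\le t\le t_B$. The last bound, \eqref{eq:share} and \eqref{eq:wait} give
$\beta_i=O(L^3h)$. Hence
\[
p_{i,t}=\BR(m_{j,0})+O(L^3h)=P_k+\tO(\sigma).
\]
Averaging these prices, and using $L^3h=o(\theta_t)$, we obtain
\begin{equation}\label{eq:decay}
m_{i,t}-\BR(m_{j,0})=(\ell+o(1))\theta_t,\qquad
d_{i,t},\ \delta_{i,t}=-(\ell+o(1))\theta_t.
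\end{equation}
This extends \eqref{eq:need} and completes the induction. By \eqref{eq:sums} it also
gives $v_{i,t}\asymp\theta_t$ for $1/\lambda\le t\le t_B$.

\subsection{The Roles Reverse}
Put $h^+=h_{k+1}=L^5h$, $H=L^2h^+$ and $t_B^-=t_B-\lceil1/\lambda\rceil$. Let $t_C$ be
the first date with $\theta_t\le\sigma^2/(L^2H)$. Let $T^+$ be the first date
$t\ge t_B^-$ at which
\[
|d_j|\ge H,\qquad\text{or}\quad|d_i|\ge h^+,\qquad\text{or}\quad t=t_C.
\]
By \eqref{eq:wait} and \eqref{eq:decay}, $t_B<T^+\le t_C$. This gives part (a). We work
on the event \eqref{eq:floor}; the martingales below are stopped if that bound fails.

For $t_B^-\le t<T^+$ both $\delta_i$ and $\delta_j$ are $\tO(\sigma)$. Equations
\eqref{eq:state}, \eqref{eq:sums}, \eqref{eq:phi} and \eqref{eq:share} then give
\begin{equation}\label{eq:window}
\begin{gathered}
m_i=P_k+\tO(\sigma),\qquad m_j=P_{k-1}+\tO(\sigma),\qquad v_i\asymp\theta_t,\\
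c\sigma^2\le v_j=\tO(\sigma^2),\qquad \beta_j=\bar\beta_k+\tO(\sigma),\qquad
\beta_i=\tO(\sigma).
\end{gathered}
\end{equation}
Since $\tO(\lambda/\sigma)=o(1)$, equation \eqref{eq:rec} becomes
\begin{align}
\Delta\phi_j&=\lambda\big[\rho m_j(\delta_i-\beta_j\delta_j)\delta_j/v_j+\tO(\sigma)\big],
\label{eq:j}\\
\Delta\phi_i&=\lambda\big[\rho\delta_j(1+m_i\delta_i/v_i)-\delta_i+\tO(\sigma^2)\big].
\label{eq:i}
\end{align}
These increments are $\tO(\lambda)$ and $\tO(\lambda\sigma)$, respectively, and both
are $o(\sigma)$. So $\nu_1,\nu_2\ge c$ throughout, \eqref{eq:window} also holds at
$T^+$, and $|d_j|\le2H$ there. We now exclude every way of stopping except
$d_j\le-H$.

\emph{Firm $j$ does not raise its price.} By \eqref{eq:j}, the drift of $\phi_j$ is
\[
\lambda\big[\rho m_j(d_id_j-\beta_jd_j^2-\beta_j\sigma_j^2)/v_j+\tO(\sigma)\big].
\]
It is at most $-\lambda L^{-K}$ whenever $d_id_j\le\beta_j\sigma_j^2/2$. By
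\eqref{eq:azuma}, there is a constant $K_2$ such that, with high probability,
\begin{equation}\label{eq:down}
\phi_{j,t}-\phi_{j,r}\le\lambda L^{K_2}\sqrt{t-r}-\lambda L^{-K_2}(t-r)
\le\lambda L^{3K_2}
\end{equation}
whenever this condition holds on $[r,t)$. We may also take
$|\Delta\phi_j|\le\lambda L^{K_2}$.

On $[t_B^-,t_B]$ we have $d_i<0$. If $\phi_j$ were positive throughout this interval,
\eqref{eq:down} would make it fall by at least $L^{-K_2}/2$, contrary to
\eqref{eq:frozen}. So $\phi_j\le0$ at some date in $[t_B^-,t_B]$. When
$0<\phi_j\le2\lambda L^{3K_2}$, we have $d_id_j=\tO(\lambda\sigma)=o(\sigma^2)$, so the
condition for \eqref{eq:down} holds. No later excursion of $\phi_j$ above zero can
therefore exceed $2\lambda L^{3K_2}$. Thus
\begin{equation}\label{eq:noup}
d_j\le\lambda L^K=o(\sigma)\qquad\text{on }[t_B,T^+].
\end{equation}

\emph{Firm $i$ does not move.} Suppose that $t_B\le t<T^+$ and $|d_i|\ge h^+/2$. Since
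$v_i\le KL^4h=o(h^+)$, the factor $1+m_id_i/v_i$ has the sign of $d_i$, and it is
$\tO(1)$. By \eqref{eq:i} and \eqref{eq:noup}, the drift of $\phi_i$ multiplied by the
sign of $d_i$ is
\[
\lambda\big[\rho d_j\,|1+m_id_i/v_i|-|d_i|+\tO(\sigma^2)\big]<0.
\]
With high probability the martingale part of $\phi_i$ is $\tO(\sigma\sqrt\lambda)$.
Moreover $\phi_i=d_i+\tO(\sigma^2)$ and $|d_{i,t_B}|<h^+/2$. Summing from the last date
with $|d_i|<h^+/2$ shows that $|d_i|\le h^+/2+o(\sigma)<h^+$ through $T^+$.

\emph{Firm $j$ cannot wait until $t_C$.} At $t_B$ we have
$g_i=\rho\beta_im_i-\phi_i=O(L^4h)$. Afterwards $|\Delta g_i|\le K\lambda H$, for at
most $K(\log L)/\lambda$ periods. So $|g_i|\le LH$, and $|\beta_i|\le KLH$ by
\eqref{eq:phi}. If $T^+=t_C$, then \eqref{eq:share} and \eqref{eq:window} give
\[
c\sigma^2\le\beta_jv_j=\beta_iv_i\le KLH\theta_{t_C}\le K\sigma^2/L,
\]
which is false for small $\sigma$.

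Hence at $T^+$ we have $-2H\le d_j\le-H$ and $|d_i|\le h^+$. By \eqref{eq:window},
$v_j\le h^+$ and $\sigma L^{-K}\le v_i\le h^+$, and the means and slopes are as
required. This proves part (c). Part (b) follows from \eqref{eq:wait},
Sections~\ref{ss:jump} and \ref{ss:wait}, and \eqref{eq:window}. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of Corollary~\ref{co:profit}]
Each phase lasts $(1+o(1))L/\lambda$ periods, and the jumps contribute $o(L/\lambda)$.
The average price exceeds $p^N$ by $p^C-p^N+o(1)$ in the cartel phase, and by
$(p^C-p^N)(\rho^{k-1}+\rho^k)/2+o(1)$ in step $k$. Summing gives the first formula. A
firm charging $p$ against $q$ earns $(q-p)(B(p+q)-A)$ more than its rival, which gives
the second. Because $2Bp^N>A$, the terms $(P_{k-1}-P_k)(B(P_{k-1}+P_k)-A)$ are positive
and strictly decreasing. So the alternating sum is positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:test}]
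Relabel the start of the deviation as date $0$. By \eqref{eq:plateau}, at that date
$v_2\asymp\sigma^x$, $\phi_2=O(\sigma^x)$, and both means are $p^C+O(\sigma^x)$. So
\eqref{eq:frozen} holds for firm $2$ with $h=K\sigma^x$. During the deviation,
\[
P_1\le m_1\le p^C+o(1),\qquad
-\delta_{1,t}=(p^C-p^D+o(1))\theta_t\ge c\sigma^y\ge Lh.
\]
Also $v_{2,t}\ge c\sigma^x\theta_t$, so $-\delta_1\le v_2/(\lambda L)$. As at the start
of Appendix~\ref{app:step}, \eqref{eq:frozen} implies $c\le\nu_2\le1.1$,
$|\delta_2|\le Kh$ and $m_2=p^C+O(Lh)$. Lemma~\ref{lm:freeze} therefore preserves
\eqref{eq:frozen} throughout, and $p_2=p^C+O(Lh)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:edge}]
Lemma~\ref{lm:first} does not use Assumption~\ref{as:sales}. For $k=1$,
Sections~\ref{ss:jump} and \ref{ss:wait} use it only to bound $\nu_j$ from below. So
they remain valid as long as $\nu_j>c_0$. Measuring time from $T_1$, equations
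\eqref{eq:phi} and \eqref{eq:decay} then give $\beta_j=1+\rho-\rho\theta_t+o(1)$. Since
$2\rho(1+\rho)\ge1$, it follows that $\nu_j\le2\rho^2\theta_t+o(1)$. This is less than
$c_0$ once $\lambda t$ exceeds a constant.
\end{proof}

\end{document}
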